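# STABILITY OF THE CHARACTERIZATION OF CONVEX FUNCTIONS BY MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $e^{-f}$ be a probability density on an open convex subset of $\mathbb R^n$, with $e^{-f/2}$ locally in $W^{1,2}$. We prove that if $\nabla f$ is within $\varepsilon$, in $L^2(e^{-f})$, of a $\kappa$-strongly monotone operator, then $e^{-f}$ has relative entropy at most $\varepsilon^2/(2\kappa)$ with respect to some $\kappa$-strongly log-concave density. The operator need not be a gradient, and the constant is optimal in every dimension. We also obtain a sharp inequality of Brascamp–Lieb type for the $L^2$ distance to the convex functions, and a version for Gaussian measures on separable Banach spaces.

## 1. INTRODUCTION

In [12] Correa, Jofré and Thibault proved that, on a reflexive Banach space, monotonicity of the Clarke subdifferential forces a lower semicontinuous function to be convex. The case of $\mathbb R^n$ is due to Poliquin [23], and reflexivity was removed in [13].

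We show here that this characterization is stable, with constants independent of the dimension. Let $e^{-f}$ be a probability density on an open convex set, with $e^{-f/2}\in W^{1,2}_{\rm loc}$, and let $T$ be $\kappa$-strongly monotone there. Theorem 3.5 provides a $\kappa$-strongly convex function $g$ with $\int e^{-g}=1$ and

$$\int (g-f)\,e^{-f}\le \frac1{2\kappa}\int|\nabla f-T|^2e^{-f}. \tag{A}$$

No convexity or isoperimetric assumption is made on $e^{-f}$. Next let $V\in C^2$ have a positive definite Hessian, let $f\in W^{1,2}_{\rm loc}$, and let $T$ be monotone. Theorem 3.6 provides a convex function $g$ with

$$\int (f-g)^2e^{-V}\le\int\big\langle(\nabla^2V)^{-1}(\nabla f-T),\nabla f-T\big\rangle e^{-V}. \tag{B}$$

Neither constant can be lowered. Theorem 3.7 carries the Gaussian case of (B) to Clarke subdifferentials on separable Banach spaces, for an everywhere defined $T$.

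When $T$ is a gradient, (A) and (B) follow from the logarithmic Sobolev inequality of Bakry and Émery [3] and the variance inequality of Brascamp and Lieb [7], with $g$ a potential of $T$. A general monotone operator has no potential. Nor can it be replaced by a nearby convex subdifferential: already in the plane, a gradient can be arbitrarily close to a monotone operator and stay far from all gradients of convex functions (Example (c)).

The classical stability theorem for convexity, due to Hyers and Ulam [18], concerns uniform errors in the values of the function, and its constant must grow with the dimension [8]. Among recent works, Ferreira Pinto [17] proved a dimension-free Poincaré inequality for the distance to the coordinatewise increasing functions. Daniilidis and Drusvyatskiy [14] and Letrouit and Manole [20] estimated the difference of two functions already known to be convex. To our knowledge, (A) and (B) are new for operators that are not gradients.

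Our argument adapts the transport proof of the logarithmic Sobolev inequality given by Cordero-Erausquin [10]. The new step is Lemma 3.1. It represents two measures in convex order as images of one auxiliary measure, so that the displacement between the images has an almost nonnegative pairing with every smooth monotone field.

## 2. DEFINITIONS AND KNOWN PROPERTIES

Throughout, $\Omega\subset\mathbb R^n$ is nonempty, open and convex, and $K$ is a compact convex set with nonempty interior. A map is called smooth on $K$ if it is smooth near $K$.

Let $\kappa\ge0$. An operator $T$ is *$\kappa$-monotone on $\Omega$* if it has nonempty values there and

$$\langle x^*-y^*,x-y\rangle\ge\kappa|x-y|^2\qquad(x^*\in T(x),\ y^*\in T(y)).$$

For $\kappa=0$ we say *monotone*. Such an operator is locally bounded, and it is single-valued and continuous almost everywhere [1]. Its mollifications are again $\kappa$-monotone where they are defined.

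Put $Q(x)=\kappa|x|^2/2$. We denote by $\mathcal L_\kappa$ the set of probability measures $e^{-g}dx$ such that $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and $g-Q$ is convex.

Let $\mathcal P_2$ be the space of probability measures with finite second moment. It is complete for the quadratic Wasserstein distance $W_2$. The entropy on $\mathcal P_2$ and the relative entropy are

$$H(\mu)=\int\log\frac{d\mu}{dx}\,d\mu,\qquad D(\nu\|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu ,$$

each being $+\infty$ when the density does not exist. On pairs of probability measures, $D$ is nonnegative and jointly lower semicontinuous for weak convergence.

For a probability measure $\mu$ on $K$ and $\lambda\in\mathcal P_2$, set

$$M(\mu,\lambda)=\max\{\mathbb E\langle X,Z\rangle: X\sim\mu,\ Z\sim\lambda\}.$$

The functions $M(\mu,\cdot)$ and $m(\lambda)=(\int|z|^2d\lambda)^{1/2}$ are Lipschitz for $W_2$, the second with constant $1$. We write $S_\#\lambda$ for the image of $\lambda$ under a map $S$.

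The following four facts will be used.

**2.1. Property** (Brenier; see [28, Chapter 2]). *If $\lambda$ is absolutely continuous, the maximum defining $M(\mu,\lambda)$ is attained by exactly one joint law. It is given by $X=S(Z)$, where $S=\nabla\varphi$, the function $\varphi:\mathbb R^n\to\mathbb R$ is convex, and $\nabla\varphi\in K$ Lebesgue almost everywhere.*

We call $S$ the Brenier map from $\lambda$ to $\mu$.

**2.2. Property** (see [2, Chapter 9]). *$H$ is lower semicontinuous on $(\mathcal P_2,W_2)$.*

Comparison with a Gaussian gives $H(\lambda)\ge-n\log m(\lambda)-C_n$. Hence $H+m$ is bounded below on $\mathcal P_2$.

**2.3. Property** ([2, Proposition 9.3.9]). *Let $\lambda\in\mathcal P_2$ have finite entropy, and let $S,S'$ be the Brenier maps from $\lambda$ to $\mu,\mu'$. Then, for $0<s<1$,*

$$H\big(((1-s)S+sS')_\#\lambda\big)\le(1-s)H(\mu)+sH(\mu').$$

For probability measures on $K$, we write $\mu_0\preceq\mu_1$ if $\int\phi\,d\mu_0\le\int\phi\,d\mu_1$ for every convex $\phi:\mathbb R^n\to\mathbb R$.

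**2.4. Property.** *If $\mu_0\preceq\mu_1$, then $M(\mu_0,\lambda)\le M(\mu_1,\lambda)$ for all $\lambda\in\mathcal P_2$.*

Indeed, take an optimal pair $(X_0,Z)$ for $M(\mu_0,\lambda)$. Strassen's theorem [26] allows us to construct $X_1\sim\mu_1$ with $\mathbb E[X_1\mid X_0,Z]=X_0$, and then $\mathbb E\langle X_1,Z\rangle=\mathbb E\langle X_0,Z\rangle$. For the converse, which we do not need, see Wiesel and Zhang [29].

## 3. THE STABLE CHARACTERIZATION

The functional in our first lemma is modelled on the one used by Santambrogio [24] to recover the moment measure theorem of Cordero-Erausquin and Klartag [11]. Their setting corresponds to $\mu_0=\delta_0$.

**3.1. Lemma.** *Let $\mu_0\preceq\mu_1$ be probability measures on $K$, and let $\eta>0$. There exists $\lambda\in\mathcal P_2$ of finite entropy whose Brenier maps $S_0,S_1$ to $\mu_0,\mu_1$ satisfy*

$$\int\langle U(S_i),S_1-S_0\rangle\,d\lambda\ge-2\eta\max_K|U|\qquad(i=0,1)$$

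*for every smooth monotone map $U:K\to\mathbb R^n$.*

*Proof.* (1) Consider on $\mathcal P_2$ the functional

$$J(\lambda)=M(\mu_1,\lambda)-M(\mu_0,\lambda)+\eta\big(H(\lambda)+m(\lambda)\big).$$

It is proper, lower semicontinuous and bounded below, by Properties 2.2 and 2.4. Ekeland's principle [16] gives $\lambda$ with $J(\lambda)<\infty$ and

$$J(\lambda')\ge J(\lambda)-\eta W_2(\lambda,\lambda')\qquad\text{for all }\lambda'\in\mathcal P_2. \tag{C}$$

In particular $\lambda$ has finite entropy, so $S_0$ and $S_1$ are defined.

(2) Let $b:\mathbb R^n\to\mathbb R^n$ be smooth and bounded, with bounded derivative. For small $t>0$ the map $\mathrm{Id}+tb$ is a diffeomorphism. Put $\lambda_t=(\mathrm{Id}+tb)_\#\lambda$. Then $W_2(\lambda,\lambda_t)\le t\|b\|_\infty$, and

$$H(\lambda_t)=H(\lambda)-\int\log\det(I+tDb)\,d\lambda=H(\lambda)-t\int\operatorname{div}b\,d\lambda+O(t^2).$$

We also have

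$$M(\mu_i,\lambda_t)=M(\mu_i,\lambda)+t\int\langle S_i,b\rangle\,d\lambda+o(t).$$

To see this, let $Z\sim\lambda$. The pair $(S_i(Z),Z+tb(Z))$ gives the lower bound. For the upper bound, let $(X_t,Z+tb(Z))$ be optimal for $M(\mu_i,\lambda_t)$. Then

$$M(\mu_i,\lambda_t)=\mathbb E\langle X_t,Z\rangle+t\,\mathbb E\langle X_t,b(Z)\rangle\le M(\mu_i,\lambda)+t\,\mathbb E\langle X_t,b(Z)\rangle .$$

The pairs $(X_t,Z)$ have fixed marginals, and $\mathbb E\langle X_t,Z\rangle\to M(\mu_i,\lambda)$. By the uniqueness in Property 2.1 they converge in law to $(S_i(Z),Z)$. This proves the expansion.

Insert $\lambda_t$ in (C), divide by $t$, and let $t\downarrow0$. We obtain

$$\int\langle b,S_1-S_0\rangle\,d\lambda\ge\eta\int\operatorname{div}b\,d\lambda-2\eta\|b\|_\infty. \tag{D}$$

(3) Let $S_i^\delta$ be a mollification of $S_i$. It takes its values in $K$, and its derivative is bounded, symmetric and positive semidefinite. The symmetric part of $DU$ is positive semidefinite on $K$. Therefore $b=U\circ S_i^\delta$ satisfies

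$$\operatorname{div}b=\operatorname{tr}\big(DU(S_i^\delta)\,DS_i^\delta\big)\ge0 .$$

Apply (D) to this field. Since $S_i^\delta\to S_i$ almost everywhere as $\delta\to0$, bounded convergence gives the result. $\square$

The next lemma is a tangent inequality for the entropy. Inequalities of this kind for two maps with a common source appear in Kolesnikov [19].

**3.2. Lemma.** *Let $\mu=e^{-V}\mathbf 1_Kdx$ be a probability measure, with $V$ of class $C^1$ near $K$, and let $\mu'$ be a probability measure on $K$. Let $\lambda\in\mathcal P_2$ have finite entropy, and let $S,S'$ be its Brenier maps to $\mu,\mu'$. Then*

$$H(\mu')-H(\mu)\ge-\int\langle\nabla V(S),S'-S\rangle\,d\lambda .$$

*Proof.* We may suppose $H(\mu')<\infty$. The measure $\mu_s=(S+s(S'-S))_\#\lambda$ is carried by $K$. Property 2.3 and the equality $H(\mu)=-\int V(S)\,d\lambda$ give

$$\begin{aligned}0\le D(\mu_s\|\mu)&=H(\mu_s)+\int V\,d\mu_s\\&\le s\big(H(\mu')-H(\mu)\big)+\int\big[V(S+s(S'-S))-V(S)\big]d\lambda .\end{aligned}$$

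Divide by $s$ and let $s\downarrow0$. $\square$

The convex order enters through duality, as it does in the theory of log-concave projections [15].

**3.3. Lemma.** *Let $\nu$ be a probability measure on $K$ with finite entropy. Then*

$$\inf_{\pi\in\mathcal L_\kappa}D(\nu\|\pi)\le\sup_{\mu\preceq\nu}\Big[H(\nu)-H(\mu)+\int Q\,d(\nu-\mu)\Big],$$

*where $\mu$ ranges over probability measures on $K$.*

*Proof.* For a convex $\phi:\mathbb R^n\to\mathbb R$, let $\pi_\phi\in\mathcal L_\kappa$ be proportional to $e^{-\phi-Q}\mathbf 1_Kdx$. For a probability measure $\mu$ on $K$, put

$$F(\phi,\mu)=H(\nu)-H(\mu)+\int(\phi+Q)\,d(\nu-\mu).$$

Since $F(\phi,\mu)=D(\nu\|\pi_\phi)-D(\mu\|\pi_\phi)$, we have $\max_\mu F(\phi,\mu)=D(\nu\|\pi_\phi)$.

The function $F$ is affine in $\phi$ and continuous for uniform convergence on $K$. It is concave and upper semicontinuous in $\mu$, which ranges over a weakly compact convex set. The minimax theorem [25] yields

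$$\inf_\phi D(\nu\|\pi_\phi)=\sup_\mu\inf_\phi F(\phi,\mu).$$

The inner infimum equals $F(0,\mu)$ if $\mu\preceq\nu$, and $-\infty$ otherwise. $\square$

**3.4. Lemma.** *Let the probability measures $\nu_j$ converge weakly to an absolutely continuous probability measure $\nu$. If $\pi_j\in\mathcal L_\kappa$ and $\limsup_jD(\nu_j\|\pi_j)\le c<\infty$, then $D(\nu\|\pi)\le c$ for some $\pi\in\mathcal L_\kappa$.*

*Proof.* Choose a ball $B$ centred at $0$ with $\nu_j(B)\ge1/2$ for all $j$. The partition $\{B,B^c\}$ gives

$$D(\nu_j\|\pi_j)\ge-\tfrac12\log\pi_j(B)-\log2 .$$

Thus $\pi_j(B)$ is bounded away from $0$ for large $j$. Lovász and Simonovits [21] proved that log-concave probability measures satisfy

$$1-\pi_j(rB)\le(1-\pi_j(B))^{(r+1)/2}\qquad(r\ge1).$$

So $(\pi_j)$ is tight, and a subsequence converges weakly to some $\pi$ with $D(\nu\|\pi)\le c$. In particular $\nu\ll\pi$, and $\pi$ is not carried by a hyperplane.

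By Borell's theorems [6], weak limits of log-concave measures are log-concave, and a log-concave measure not carried by a hyperplane has a log-concave density. Apply these facts to the restrictions of $e^Q\pi_j$ to large balls with $\pi$-null boundary. It follows that $\pi\in\mathcal L_\kappa$. $\square$

When $q=e^{-f/2}$ belongs to $W^{1,2}_{\rm loc}(\Omega)$, we write $\nabla f=-2\nabla q/q$ on $\{q>0\}$. This covers every locally Lipschitz $f$, and it allows $f$ to take the value $+\infty$.

**3.5. Theorem.** *Let $\nu=e^{-f}\mathbf 1_\Omega dx$ be a probability measure with $e^{-f/2}\in W^{1,2}_{\rm loc}(\Omega)$. Let $T$ be $\kappa$-monotone on $\Omega$, and suppose that*

$$\varepsilon^2=\int|\nabla f-T|^2\,d\nu<\infty .$$

*(a) If $\kappa>0$, there exists $\pi\in\mathcal L_\kappa$ with $D(\nu\|\pi)\le\varepsilon^2/(2\kappa)$.*

*(b) If $\kappa=0$ and $\nu\in\mathcal P_2$, there exists $\pi\in\mathcal L_0$ with $D(\nu\|\pi)\le\varepsilon\sqrt v$, where $v=\int|x-\bar x|^2d\nu$ and $\bar x$ is the mean of $\nu$.*

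*Proof.* (1) Suppose first that $\Omega=\operatorname{int}K$ and that $f$ and $T$ are smooth on $K$. Let $\mu\preceq\nu$ have finite entropy, and let $\eta>0$. Apply Lemma 3.1 with $\mu_0=\mu$ and $\mu_1=\nu$. Put $\Delta=S_1-S_0$ and $d=\|\Delta\|_{L^2(\lambda)}$. Below, $C$ denotes constants independent of $\eta$.

Lemma 3.2, applied at the measure $\nu$, gives

$$H(\nu)-H(\mu)\le-\int\langle\nabla f(S_1),\Delta\rangle\,d\lambda .$$

Expanding the square, we also have

$$\int Q\,d(\nu-\mu)=\kappa\int\langle S_1,\Delta\rangle\,d\lambda-\frac\kappa2d^2 .$$

The map $U=T-\kappa\,\mathrm{Id}$ is monotone, and $S_1$ has law $\nu$. Adding the last two relations and using Lemma 3.1, we get

$$\begin{aligned}H(\nu)-H(\mu)+\int Q\,d(\nu-\mu)&\le\int\langle(T-\nabla f)(S_1),\Delta\rangle\,d\lambda-\int\langle U(S_1),\Delta\rangle\,d\lambda-\frac\kappa2d^2\\&\le\varepsilon d-\frac\kappa2d^2+C\eta .\end{aligned}\tag{E}$$

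If $\kappa>0$, the right side is at most $\varepsilon^2/(2\kappa)+C\eta$.

If $\kappa=0$, we also apply Lemma 3.1 to the field $x\mapsto x-\bar x$, with $i=0$. This gives

$$v=\int|S_0-\bar x|^2d\lambda+2\int\langle S_0-\bar x,\Delta\rangle\,d\lambda+d^2\ge d^2-C\eta .$$

The right side of (E) is then at most $\varepsilon\sqrt{v+C\eta}+C\eta$.

The left side of (E) does not depend on $\eta$. Letting $\eta\to0$ and using Lemma 3.3, we obtain the asserted bounds for $\inf_{\pi\in\mathcal L_\kappa}D(\nu\|\pi)$.

(2) In the general case put $q=e^{-f/2}$. Since $\nabla q=0$ almost everywhere on $\{q=0\}$,

$$\varepsilon^2=\int_\Omega|2\nabla q+qT|^2dx .$$

Take increasing convex bodies $K_j\subset\Omega$ whose interiors cover $\Omega$. On a fixed $K_j$, the mollifications of $q$ converge in $W^{1,2}$, and those of $T$ converge boundedly almost everywhere. Add a small positive constant to a mollification of $q$. In this way we find a smooth $q_j>0$ and a smooth $\kappa$-monotone $T_j$ on $K_j$ such that

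$$\int_{K_j}|2\nabla q_j+q_jT_j|^2\le\varepsilon^2+\frac1j,\qquad\int_{K_j}(1+|x|^2)\,|q_j^2-q^2|\le\frac1j .$$

The probability measures $\nu_j$ proportional to $q_j^2\mathbf 1_{K_j}dx$ converge to $\nu$ in total variation. In case (b) their variances converge to $v$. Apply part (1) to $(\nu_j,T_j)$ and conclude by Lemma 3.4. $\square$

We turn to the distance between the functions themselves. The passage from a transport inequality to the Brascamp–Lieb inequality by linearization is classical; compare [4]. We perform it on the pair of maps given by Lemma 3.1.

**3.6. Theorem.** *Let $V\in C^2(\Omega)$ have an everywhere positive definite Hessian, and let $\mu=e^{-V}\mathbf 1_\Omega dx$. Let $f\in W^{1,2}_{\rm loc}(\Omega)$, and let $T$ be monotone on $\Omega$. There exists a convex function $g:\Omega\to\mathbb R$ such that*

$$\int(f-g)^2d\mu\le\int\big\langle(\nabla^2V)^{-1}(\nabla f-T),\nabla f-T\big\rangle\,d\mu .$$

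*Proof.* Denote the right side by $\varepsilon^2$. We may assume that it is finite.

(1) Suppose first that $\Omega=\operatorname{int}K$, that $f$ and $T$ are smooth on $K$, and that $V$ is $C^2$ near $K$ with $\nabla^2V\ge cI$ on $K$ for some $c>0$. By homogeneity we may take $\mu$ to be a probability measure. Put $w=\nabla f-T$.

Let $\rho\in L^\infty(\mu)$ satisfy $\int\rho\phi\,d\mu\ge0$ for every convex $\phi:\mathbb R^n\to\mathbb R$. We claim that

$$\int\rho f\,d\mu\ge-\varepsilon\|\rho\|_{L^2(\mu)}. \tag{F}$$

The function $\rho$ has mean zero. For small $t>0$, therefore, $\mu_t=(1+t\rho)\mu$ is a probability measure and $\mu\preceq\mu_t$. Apply Lemma 3.1 to this pair with $\eta=t^2$, and put $\Delta=S_1-S_0$. The measure $\lambda$ and the two maps depend on $t$, but $S_0$ always has law $\mu$.

By Lemma 3.2,

$$D(\mu_t\|\mu)\ge\int\big[V(S_1)-V(S_0)-\langle\nabla V(S_0),\Delta\rangle\big]d\lambda=\frac12\int\langle A_t\Delta,\Delta\rangle\,d\lambda ,$$

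where $A_t=2\int_0^1(1-s)\nabla^2V(S_0+s\Delta)\,ds\ge cI$. Expanding $D(\mu_t\|\mu)$ in powers of $t$, we find

$$\int\langle A_t\Delta,\Delta\rangle\,d\lambda\le t^2\|\rho\|^2_{L^2(\mu)}+O(t^3),\qquad\int|\Delta|^2d\lambda=O(t^2). \tag{G}$$

In particular $\lambda(|\Delta|>\sqrt t)=O(t)$. Since $\nabla^2V$ is uniformly continuous on $K$ and $w$ is bounded,

$$\int\langle A_t^{-1}w(S_0),w(S_0)\rangle\,d\lambda\longrightarrow\varepsilon^2\qquad(t\downarrow0).$$

Now use Taylor's formula, Lemma 3.1 with $U=T$, and the Cauchy–Schwarz inequality together with (G):

$$\begin{aligned}t\int\rho f\,d\mu&=\int[f(S_1)-f(S_0)]\,d\lambda\\&=\int\langle T(S_0),\Delta\rangle\,d\lambda+\int\langle w(S_0),\Delta\rangle\,d\lambda+O(t^2)\\&\ge-t\,\varepsilon\|\rho\|_{L^2(\mu)}+o(t).\end{aligned}$$

This proves (F).

(2) Let $\mathcal C\subset L^1(\mu)$ be the cone of functions that agree almost everywhere with a convex function on $\operatorname{int}K$. It is closed, because a sequence of convex functions with a finite limit on a dense subset of $\operatorname{int}K$ converges locally uniformly there. The set $\mathcal B=\{u:\|u\|_{L^2(\mu)}\le\varepsilon\}$ is weakly compact in $L^1(\mu)$. Hence $\mathcal C+\mathcal B$ is closed and convex.

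If $f\notin\mathcal C+\mathcal B$, separation gives $\rho\in L^\infty(\mu)$ with

$$\int\rho f\,d\mu<\inf_{g\in\mathcal C,\ u\in\mathcal B}\int\rho(g+u)\,d\mu .$$

Then $\int\rho g\,d\mu\ge0$ for all $g\in\mathcal C$, and the infimum equals $-\varepsilon\|\rho\|_{L^2(\mu)}$. This contradicts (F), so the theorem holds in the smooth case.

(3) In general, exhaust $\Omega$ by convex bodies $K_j$ as before. Choose mollifications $f_j,T_j$ with $\|f_j-f\|_{L^1(K_j)}\le1/j$ and

$$\int_{K_j}\big\langle(\nabla^2V)^{-1}(\nabla f_j-T_j),\nabla f_j-T_j\big\rangle\,d\mu\le\varepsilon^2+\frac1j .$$

The smooth case gives convex functions $g_j$ on $\operatorname{int}K_j$ such that $u_j=(f_j-g_j)\mathbf 1_{K_j}$ satisfies $\int u_j^2\,d\mu\le\varepsilon^2+1/j$. Along a subsequence, $u_j$ converges weakly in $L^2(\mu)$ to some $u$ of norm at most $\varepsilon$.

On every convex body $K\subset\Omega$, the functions $g_j$ then converge weakly in $L^1(K)$ to $f-u$. The cone of part (2) is weakly closed. Thus $f-u$ agrees almost everywhere with a convex function on $\Omega$. $\square$

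Since no constant depends on $n$, we can return to Banach spaces. Let $\gamma$ be a centred Gaussian measure on a separable Banach space $E$. Let $B^*$ be the closed unit ball of $E^*$, and put

$$\sigma^2=\sup_{x^*\in B^*}\int\langle x^*,x\rangle^2\,d\gamma(x).$$

We write $\partial f$ for the Clarke subdifferential.

**3.7. Theorem.** *Let $f:E\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and belong to $L^2(\gamma)$. Let $T$ be a monotone operator from $E$ to $E^*$ with nonempty values. Let $h:E\to[0,\infty)$ be Borel and locally bounded, and suppose that*

$$\partial f(x)\subset T(x)+h(x)B^*\qquad\text{for all }x\in E.$$

*Then $f$ is locally Lipschitz, and*

$$\inf\{\|f-g\|_{L^2(\gamma)}:g\text{ convex and continuous on }E\}\le\sigma\|h\|_{L^2(\gamma)} .$$

*Proof.* An everywhere defined monotone operator is locally bounded [22, Theorem 2.28], so $\partial f$ is locally bounded. If $\partial f$ is bounded on an open ball meeting $\operatorname{dom}f$, then $f$ is finite and Lipschitz on that ball [27]. Hence the nonempty set $\operatorname{dom}f$ is both open and closed, and $f$ is locally Lipschitz on $E$.

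Assume $h\in L^2(\gamma)$. There are $\xi_j\in E^*$ and $e_j\in E$ such that the $\xi_j$ are independent standard Gaussian variables under $\gamma$ and $x=\sum_j\xi_j(x)e_j$ almost surely [5, Chapter 3]. The sum may be finite. Define $L:\mathbb R^n\to E$ by $Lz=\sum_{j\le n}z_je_j$. Then $\|L\|\le\sigma$, and $R=x-\sum_{j\le n}\xi_j(x)e_j$ is independent of $(\xi_1,\dots,\xi_n)$.

For $r\in E$ put

$$f_r(z)=f(Lz+r),\qquad T_r(z)=L^*T(Lz+r).$$

The operator $T_r$ is monotone on $\mathbb R^n$, hence single-valued almost everywhere. By the chain rule [9, Theorem 2.3.10], $\nabla f_r(z)\in L^*\partial f(Lz+r)$ wherever the gradient exists. Therefore

$$|\nabla f_r(z)-T_r(z)|\le\sigma h(Lz+r)\quad\text{for almost every }z.$$

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, and let $d_n$ denote the distance in $L^2(\gamma_n)$ to the cone of finite convex functions. Theorem 3.6 gives $d_n(f_R)\le\sigma\|h(L\,\cdot+R)\|_{L^2(\gamma_n)}$ almost surely. The function $d_n$ is convex and continuous, so Jensen's inequality yields

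$$d_n(\mathbb Ef_R)\le\sigma\|h\|_{L^2(\gamma)} .$$

By martingale convergence, $(\mathbb Ef_R)(\xi_1,\dots,\xi_n)$ tends to $f$ in $L^2(\gamma)$. A finite convex function of $\xi_1,\dots,\xi_n$ is convex and continuous on $E$, which completes the proof. $\square$

**Examples.** Examples (a) and (b) show that the constants in Theorems 3.5(a) and 3.6 are optimal in every dimension. Example (c) shows that the conclusion of Theorem 3.6 cannot be transferred from the functions to their gradients.

(a) By scaling it suffices to take $\kappa=1$. Let $T=\mathrm{Id}$, and let $\nu$ be the centred Gaussian measure with covariance $sI$, where $s>1$. Then $\varepsilon^2=n(s-1)^2/s$.

Let $\pi=e^{-g}dx\in\mathcal L_1$. Since $g-Q$ is convex, $\int(g-Q)\,d\nu\ge\int(g-Q)\,d\gamma_n$. Consequently

$$D(\nu\|\pi)\ge D(\gamma_n\|\pi)+H(\nu)-H(\gamma_n)+\int Q\,d(\nu-\gamma_n)\ge\frac n2(s-1-\log s).$$

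The ratio of the last quantity to $\varepsilon^2/2$ tends to $1$ as $s\to\infty$.

(b) On $(0,\infty)$ let $\mu$ be the probability measure proportional to $x^{a-1}e^{-x}dx$, with $a>2$. Take $f(x)=-1/x$ and $T=0$. Direct computation gives

$$\varepsilon^2=\operatorname{Var}_\mu f=\frac1{(a-1)^2(a-2)},\qquad\operatorname{Cov}_\mu(f,x)=\frac1{a-1},\qquad\operatorname{Var}_\mu x=a .$$

Let $\ell$ be the orthogonal projection of $f$ on the affine functions. Then $u=f-\ell$ has squared norm $2\varepsilon^2/a$.

The function $u$ is strictly concave and orthogonal to the affine functions. So it has two zeros, is positive between them, and is negative outside. Given a convex $g\in L^2(\mu)$, subtract from it the affine function that agrees with it at these zeros. This shows that $\int ug\,d\mu\le0$. Hence $\int(f-g)^2d\mu\ge2\varepsilon^2/a$ for every convex $g$, and $2/a\to1$ as $a\downarrow2$. In higher dimension, take the product of $\mu$ with a Gaussian measure.

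(c) Fix $\alpha,\beta,\zeta\in C_c^\infty(\mathbb R)$ with $\beta(0)=1$, $\zeta\ge0$ and $\int\alpha\zeta''=-1$. For $0<\delta<1$ put

$$k(x,y)=\alpha(x)\beta(y/\delta),\qquad f=k+\tfrac12Ny^2,\qquad T=(\delta x,\ Ny+k_y).$$

Choose $N$ so large that $4\delta(N+k_{yy})\ge k_{xy}^2$ everywhere. Then $T$ is monotone, and $\|\nabla f-T\|_{L^2(\gamma_2)}=O(\sqrt\delta)$.

Let $g:\mathbb R^2\to\mathbb R$ be convex. Put $u=f-g$ and $p(y)=\int u(x,y)\zeta''(x)\,dx$. Convexity of $g(\cdot,0)$ gives $p(0)\le-1$. Moreover $p=-\int u_x\zeta'\,dx$ and $p'=\int u_y\zeta''\,dx$ almost everywhere. Thus

$$1\le C\|p\|_{W^{1,2}(-1,1)}\le C'\|\nabla f-\nabla g\|_{L^2(\gamma_2)},$$

where $C'$ depends only on $\zeta$.

**3.8. Remark.** In Theorem 3.5(a), write $\pi=e^{-g}dx$ and set $f=+\infty$ outside $\Omega$. The inequalities of Pinsker and Talagrand [28, Chapter 9] give

$$\int|e^{-f}-e^{-g}|\,dx\le\frac{\varepsilon}{\sqrt\kappa},\qquad W_2(\nu,\pi)\le\frac\varepsilon\kappa .$$

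**3.9. Remark.** Suppose that $\Omega$ lies in the ball of radius $r$ about the origin. Theorem 3.6 with $V=|x|^2/r^2$ gives a convex function $g$ satisfying the unweighted estimate

$$\int_\Omega(f-g)^2\,dx\le\frac{e\,r^2}2\int_\Omega|\nabla f-T|^2\,dx .$$
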